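# Expediting Delayed Feedback in Online Convex Optimization with Curved Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When feedback is delayed by $d$ rounds, Qiu, Esposito and Zhang (2025) obtain regret of order $d\ln T$ for strongly convex losses, and of order $dn\ln T$ for both exp-concave losses and online linear regression in dimension $n$. We determine how far these bounds can be improved, against an oblivious adversary, by a learner who may have $B$ of the $T$ observations delivered early. For strongly convex losses, the delay term is $d\ln\frac{\min\{n,B\}T}{dB^2}$, so it survives until $B$ approaches $\sqrt T$ in fixed dimension. For exp-concave losses, it is $dn\ln\frac{T}{dB}$, so it survives until $B$ approaches $T$. In both cases our upper and lower bounds match up to constants and an additive term that grows with $T$ only as $\ln\ln T$. Online linear regression behaves very differently. With $L=n\ln(1+T/n)$ and $T\ge n(d+1)^2$, its minimax regret is $\Theta(L+dL\min\{1,L/B\})$. Hence $O(dn\ln T)$ early labels remove the whole cost of the delay, and this number is optimal.

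## 1 Introduction

In online convex optimization (OCO), a learner makes a sequence of decisions and competes with the best fixed decision in hindsight. Curvature of the losses reduces the regret from $\sqrt T$ to $\ln T$ (Hazan et al., 2007). Delayed feedback takes part of this gain away, since a delay of $d$ rounds multiplies the logarithmic rate by $d$.

Slow feedback can often be accelerated for a few cases. A laboratory can rush a sample, and a bank can investigate a transaction instead of waiting for a complaint. This is too expensive to do in every round, which raises the following question:

> *How many observations must arrive early before the delayed regret bounds for curved losses can be improved?*

Qiu et al. (2025) give guarantees for strongly convex losses, exp-concave losses and online linear regression (OLR). For a constant delay and a long horizon, the block construction of Weinberger and Ordentlich (2002) shows that these have the right order. That construction repeats one loss until its feedback arrives, so one early observation exposes a whole block. The upper bounds do not answer our question either. They depend on the maximum delay, the total delay and the maximum number of missing observations. Expediting $o(T/d)$ observations leaves all three essentially unchanged.

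**Contribution.** We answer the question for all three classes (see Table 1).

| Loss type | Qiu et al. (2025) | Minimax regret with $B$ requests | Critical $B$ for fixed $n,d$ |
|---|---|---|---|
| Strongly convex | $d\ln T$ | $\ln T+d\ln_+\frac{\min\{n,B\}T}{dB^2}$ | $T^{1/2}$ |
| Exp-concave | $dn\ln T$ | $n\ln T+dn\ln_+\frac{T}{dB}$ | $T$ |
| OLR | $dn\ln T$ | $L+dL\min\{1,L/B\}$ | $\ln T$ |

*Table 1: Results for constant delay $d$, where $L=n\ln(1+T/n)$. Corollaries 3.3, 4.3 and 5.3 state the conditions and the additive errors in the first two rows.*

- In Section 3, we show that the strongly convex bound remains optimal in order even with $T^{1/2-\Omega(1)}$ early observations. A lazy sampling algorithm shows that the exponent $1/2$ and the dependence on the dimension are correct.
- In Section 4, we show that the exp-concave bound remains optimal in order even with $T^{1-\Omega(1)}$ early observations. We match this with a two-level algorithm.
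- In Section 5, we give an efficient forecaster for OLR that attains the delay-free regret with logarithmically many early labels. We prove that its entire trade-off between regret and requests is optimal.

OLR and exp-concave losses thus have the same rate without requests, but exponentially different critical budgets. All our lower bounds hold for randomized learners who observe whole loss functions, and therefore also under gradient feedback. The algorithms of Sections 3 and 4 do use whole loss functions. Their purpose is to show that the lower bounds are sharp.

### 1.1 Related works

**Curved losses with delays.** Joulani et al. (2013) handle arbitrary delays by running several copies of a base algorithm. Wan et al. (2022) treat strongly convex losses with unknown delays. Qiu et al. (2025) improve their bound, and Ryabchenko et al. (2026a) recover the improvement through a reduction. Block constructions also give lower bounds for decentralized learning with curved losses (Qiu et al., 2026a,b). These works do not let the learner accelerate feedback. We borrow from Qiu et al. (2025) the decomposition of the regret into a cheating term and a drift term.

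**Choosing which feedback to obtain.** In label efficient prediction (Cesa-Bianchi et al., 2005) and under capacity constraints (Ryabchenko et al., 2026b), feedback that is not selected is lost. Here it is only late. Gaikwad (2026) considers a budget of expedited labels for statistical learning from an i.i.d. sample. Bhaskara et al. (2021) show that a sublinear number of hints about future losses can change regret rates. Our regression algorithm combines importance weighting with online leverage score sampling (Cohen et al., 2016). Our lower bounds build on the Bayesian argument of Vovk (2001) and the nested epochs of Hazan and Kale (2014).

**Lazy online learning.** Geulen et al. (2010) follow exponential weights with few switches. For smooth strongly convex losses, Sherman and Koren (2021) obtain regret $\tilde O(T/S^2)$ with $S$ switches in fixed dimension. Agarwal et al. (2023) control ratios of consecutive Gibbs densities by concentration, an idea we use in Section 3. These algorithms inspect each new loss to decide whether to switch. Ours must decide without seeing it, for which we use splitting in the manner of Nummelin (1978).

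## 2 Problem setting

An oblivious adversary fixes convex differentiable losses $f_1,\dots,f_T$ on $\mathcal X\subseteq\mathbb R^n$, and delays $d_t\in\{0,\dots,T-t\}$. In round $t$ the learner plays $x_t\in\mathcal X$. The pair $(t,f_t)$ is delivered at the end of round $t+d_t$. The regret against $u\in\mathcal X$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

As in Qiu et al. (2025), let $o_t=\{\tau:\tau+d_\tau<t\}$ and $m_t=[t-1]\setminus o_t$. Let $\sigma_{\max}=\max_t|m_t|$ and $d_{\rm tot}=\sum_td_t=\sum_t|m_t|$. *Constant delay $d$* means $d_t=\min\{d,T-t\}$.

Between rounds $t$ and $t+1$, the learner may **request** the feedback of rounds in $m_{t+1}$, one at a time and adaptively. Each request is answered at once. The scheduled delivery still takes place, so $o_t$ and $m_t$ do not depend on the requests. The learner has *budget* $B$, a positive integer, if its expected number of requests is at most $B$ on every instance.

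**Assumption 2.1.** The domain is convex and compact, with non-empty interior and diameter $D$. All gradients have Euclidean norm at most $G$.

**Assumption 2.2 (OLR).** The domain is $\mathbb R^n$ and $f_t(x)=\frac12(\langle z_t,x\rangle-y_t)^2$, with $\|z_t\|\le Z$ and $|y_t|\le Y$. The feature $z_t$ is shown before $x_t$ is chosen, and only the label $y_t$ is delayed.

A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex. It is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. For constant delay $d\ge1$ and budget $B$, we consider the minimax value of $\mathbb E\,\mathrm{Reg}_T(u)$ in three normalized classes:

- $V^{\rm sc}$, for the unit ball with $\lambda=1$ and $G=3$;
- $V^{\rm ec}$, for the unit ball with $\alpha=1/4$ and $G=2$;
- $V^{\rm lr}$, for OLR with $Y=Z=1$ and $\|u\|^2\le n$.

**Other notations.** We write $a_+=\max\{a,0\}$ and $\ln_+a=\ln\max\{a,1\}$. The $i$-th coordinate of $x$ is $x(i)$. The statement $V\asymp F\pm E$ means that $cF-CE\le V\le C(F+E)$ for absolute constants $c,C>0$.

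## 3 Expedited OCO with strongly convex losses

Our algorithm follows a sequence of Gibbs densities while rarely looking at the missing losses. Fix $x_0\in\mathcal X$ and $\eta=n\lambda/G^2$. For $S\subseteq[T]$, define a density on $\mathcal X$ by
$$\pi_S(x)\propto\exp\Big(-\frac{\eta\lambda}2\|x-x_0\|^2-\eta\sum_{\tau\in S}f_\tau(x)\Big),\qquad\text{and let } p_t=\pi_{[t-1]}.$$

The step $\mathrm{Lazy}(X,P,P',\varepsilon)$ tosses an independent coin with heads probability $\varepsilon$. On tails, it returns $X$. On heads, it requests all missing losses and returns a fresh sample from the density proportional to $(P'-(1-\varepsilon)P)_+$. The densities $P$ and $P'$ are needed only on heads.

**Algorithm 1: Lazy sampling for strongly convex functions**

1. Draw $x_1\sim p_1$, and set $\varepsilon_t=\min\{1,3\sqrt{n\ln T/t}\}$ for all $t$.
2. In round $t$, play $x_t$ and receive the scheduled feedback.
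3. If $\sum_{s\le t}\varepsilon_s|m_{s+1}|\le B$, set $x_{t+1}=\mathrm{Lazy}(x_t,p_t,p_{t+1},\varepsilon_t)$. Otherwise, draw $x_{t+1}\sim\pi_{o_{t+1}}$.

**Theorem 3.1.** *Let $T\ge3$ and let the losses be $\lambda$-strongly convex. Under Assumption 2.1, for arbitrary delays, Algorithm 1 has budget $B$ and*
$$\mathbb E\,\mathrm{Reg}_T(u)\le\frac{G^2}{\lambda}\Big(7+\frac32\ln T+4\sigma_{\max}\ln_+\frac{36\sigma_{\max}^2\min\{n,B\}\,T\ln T}{B^2}\Big).$$

The delay term vanishes once $B\ge6\sigma_{\max}\sqrt{nT\ln T}$. The next theorem shows that the scale $\sqrt{nT}$ is unavoidable.

**Theorem 3.2.** *For all $n,d,B,T$, we have $V^{\rm sc}\ge\frac1{16}\lfloor\log_{16}T\rfloor$ and*
$$V^{\rm sc}\ge\frac{d+1}{32}\Big\lfloor\log_{16}\frac{\min\{n,B\}\,T}{256(d+1)B^2}\Big\rfloor .$$

Running Algorithm 1 on a random subsample of the rounds aligns the powers of $d$ inside the two logarithms.

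**Corollary 3.3.** *If $T\ge16d$, then*
$$V^{\rm sc}\asymp\ln T+d\ln_+\frac{\min\{n,B\}\,T}{dB^2}\ \pm\ d\ln\ln T .$$

### 3.1 Regret analysis

We outline the arguments here and prove them in Appendix B. For the upper bound, write
$$\mathbb E\,\mathrm{Reg}_T(u)=\underbrace{\sum_t\big(\mathbb E_{p_t}f_t-f_t(u)\big)}_{\mathrm{Reg}^\star_T(u)}+\underbrace{\sum_t\big(\mathbb Ef_t(x_t)-\mathbb E_{p_t}f_t\big)}_{\mathtt{Drift}_T}.\tag{1}$$
The cheating term $\mathrm{Reg}^\star_T(u)$ is logarithmic and does not involve the delays. Concentration gives $p_{t+1}\ge(1-\varepsilon_t)p_t$ outside a negligible set. While the budget lasts, $x_t$ therefore has almost exactly the law $p_t$. Each later round adds $O(G^2|m_t|/(\lambda t))$ to the drift.

For the lower bound, we hide the comparator at a sequence of finer and finer scales. Each scale costs the learner order $d$. We also add a convex penalty that vanishes at the comparator and prevents large moves from paying off. It limits the gain from one request to $O(d/B)$, so all requests together recover the cost of less than one scale. The theorem follows by counting the scales that fit inside the unpenalized region.

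## 4 Expedited OCO with exp-concave losses

For exp-concave losses, Gibbs densities need not concentrate as time passes, so the previous algorithm does not apply. We instead cover the domain by small cells. Within one cell, the density changes slowly enough to be followed exactly. The delay then affects only the choice of a cell.

**Algorithm 2: Lazy cells for exp-concave functions**, with parameter $\varepsilon\in(0,1/2]$

1. Let $\mathcal N$ be a maximal $\frac{\varepsilon}{\alpha G}$-separated subset of $\mathcal X$. For $a\in\mathcal N$, let $\mathcal X_a=\{x\in\mathcal X:\|x-a\|\le\frac{\varepsilon}{\alpha G}\}$.
2. Let $p_t^a\propto\exp(-\frac\alpha4\sum_{\tau<t}f_\tau)$ on $\mathcal X_a$, and let $P_t^a=p_t^a\otimes p_t^a$. Draw a pair $X_1^a\sim P_1^a$ for each $a$.
3. In round $t$, let $x_t^a$ be the midpoint of the pair $X_t^a$. Give $t$ the smallest color not carried by any round in $m_t$.
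4. Play $x_t=\sum_aw_t^ax_t^a$. The weights sum to one and satisfy $w_t^a\propto\exp(-\alpha\sum_\tau f_\tau(x_\tau^a))$, where $\tau$ ranges over the earlier rounds of the same color.
5. Set $X_{t+1}^a=\mathrm{Lazy}(X_t^a,P_t^a,P_{t+1}^a,\varepsilon)$, using one common coin for all $a$.

The coloring is the reduction of Joulani et al. (2013).

**Theorem 4.1.** *Let the losses be $\alpha$-exp-concave. Under Assumption 2.1, for arbitrary delays, Algorithm 2 makes at most $\varepsilon d_{\rm tot}$ requests in expectation, and*
$$\mathbb E\,\mathrm{Reg}_T(u)\le\frac1\alpha\Big(1+4n\ln T+(\sigma_{\max}+1)\,n\ln\Big(1+\frac{2\alpha GD}{\varepsilon}\Big)\Big).$$

**Theorem 4.2.** *For all $n,d,B,T$, we have $V^{\rm ec}\ge\frac n{16}\lfloor\log_{16}(T/n^2)\rfloor$ and*
$$V^{\rm ec}\ge\frac{(d+1)n}{32}\Big\lfloor\log_{16}\frac{T}{(d+1)\,n\max\{n,16B\}}\Big\rfloor .$$

**Corollary 4.3.** *If $T\ge16d$, then*
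$$V^{\rm ec}\asymp n\ln T+dn\ln_+\frac{T}{dB}\ \pm\ dn\ln(n\ln T).$$

To compare with Section 3, fix $n$ and $d$, let $B=\lceil T^\beta\rceil$ with $0<\beta\le1$, and let $T$ grow. The delay term is then of order $(1-2\beta)_+\,d\ln T$ for strongly convex losses and $(1-\beta)\,dn\ln T$ for exp-concave losses.

### 4.1 Regret analysis

A single sample from $p_t^a$ would pay an extra variance term. By exp-concavity, the midpoint of two independent samples gains that term back. Midpoint inequalities of this kind also appear in van der Hoeven et al. (2023). The cell containing $u$ therefore has regret $O(\frac n\alpha\ln T)$, and choosing among the cells costs $\frac1\alpha\ln|\mathcal N|$ per color.

In the lower bound, only a random fraction of about $n/B$ of the blocks carries a nonzero loss. Most requests return the zero function, and about $n$ of them are useful. The full proofs are in Appendix C.

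## 5 Online linear regression with expedited labels

The losses used in Theorem 4.2 are square losses whose features arrive together with the labels. In OLR the features are visible at once, so the learner can tell which rounds matter. Moreover, a random perturbation of the prediction costs only its variance. This permits rare and large corrections, which the penalty in Theorem 3.2 rules out.

For $\gamma>0$, define
$$A_t=\gamma I+\sum_{\tau\le t}z_\tau z_\tau^\top,\qquad h_t=z_t^\top A_t^{-1}z_t,\qquad L=n\ln\Big(1+\frac{Z^2T}{\gamma n}\Big).$$
Our algorithm modifies the Vovk–Azoury–Warmuth (VAW) forecaster.

**Algorithm 3: VAW forecaster with expedited labels**

1. Set $b=B/L$. Draw independent points $U_i$ uniformly from $[i-1,i)$, for $i\in[B]$.
2. In round $t$, observe $z_t$ and play
$$x_t=A_t^{-1}\Big(\sum_{\tau\in o_t}y_\tau z_\tau+\sum_{\tau\in m_t:\,Q_\tau\ge1}\frac{Q_\tau}{bh_\tau}\,y_\tau z_\tau\Big).$$
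3. Let $Q_t$ be the number of points $U_i$ in $\mathcal I_t=\big[b\sum_{\tau<t}h_\tau,\ b\sum_{\tau\le t}h_\tau\big)$. If $Q_t\ge1$ and $y_t$ has not arrived, request it.

The algorithm takes amortized time $O(n^2)$ per round. It uses no clipping, and it needs no knowledge of $Y$ or of the delays.

**Theorem 5.1.** *Under Assumption 2.2, for arbitrary delays, Algorithm 3 never makes more than $B$ requests. For every $u\in\mathbb R^n$,*
$$\mathbb E\,\mathrm{Reg}_T(u)\le\frac\gamma2\|u\|^2+\frac{Y^2L}{2}\Big(1+\frac{\min\{\sigma_{\max}L,\ Z^2d_{\rm tot}/\gamma\}}{B}\Big).$$

When $B/(\sigma_{\max}L)\to\infty$, this is the delay-free VAW bound up to a factor $1+o(1)$. The rate $1/B$ cannot be improved.

**Theorem 5.2.** *Let $K=\lfloor\frac{T}{n(d+1)}\rfloor$ and $H=\frac{2n}3\ln(1+\frac K2)$. Then $V^{\rm lr}\ge\frac n3\ln(1+\frac12\lfloor T/n\rfloor)$ and*
$$V^{\rm lr}\ge\frac{d+1}{4}\,H\min\Big\{1,\frac{H}{2B}\Big\}.$$

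**Corollary 5.3.** *If $T\ge n(d+1)^2$ and $L=n\ln(1+T/n)$, then for every $B$,*
$$V^{\rm lr}=\Theta\big(L+dL\min\{1,L/B\}\big).$$

Thus the first $L$ requests change the minimax regret by at most a constant factor. Beyond that point, $bL$ requests have the same effect as dividing the delay by $b$.

For the upper bound, the mean of $x_t$ is exactly the delay-free VAW iterate, so the drift is a sum of variances. For the lower bound, repeating a label within a block would reveal too much. We give the labels of a block only a weak common bias $\pm\theta$. The cost of the delay then scales as $\theta^2$, while the value of a request scales as $\theta^4$. Appendix D contains the proofs.

## 6 Conclusions

We determined how the three bounds of Qiu et al. (2025) improve when some feedback can be expedited. The critical budget is of order $\sqrt T$ for strongly convex losses, $T$ for exp-concave losses, and $\ln T$ for linear regression. Our upper bounds hold in expectation against oblivious adversaries. We leave open whether Theorems 3.1 and 4.1 can be attained with gradient feedback alone, and what the exact rates are within the additive errors of Corollaries 3.3 and 4.3.

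## A Auxiliary results

### A.1 Results for the upper bounds

The first two lemmas are known.

**Lemma A.1** (Bakry–Émery criterion and Herbst's argument; see Bobkov and Ledoux, 2000). *Let $p\propto e^{-W}$ on a convex body, where $W$ is $\mu$-strongly convex. Let $f$ be $G$-Lipschitz. Then $\mathbb E_pe^{s(f-\mathbb E_pf)}\le e^{s^2G^2/(2\mu)}$ for all real $s$. In particular, $\mathrm{Var}_pf\le G^2/\mu$.*

**Lemma A.2** (Vovk, 2001; Azoury and Warmuth, 2001). *In the notation of Section 5, $\sum_th_t\le L$. The iterates $x_t^\star=A_t^{-1}\sum_{\tau<t}y_\tau z_\tau$ have regret at most $\frac\gamma2\|u\|^2+\frac{Y^2}2L$ against every $u$.*

The next lemma is the volume argument used by Hazan et al. (2007).

**Lemma A.3.** *Let $\mathcal K\subset\mathbb R^n$ be a convex body of diameter at most $D'$. Let $p_1$ be a density on $\mathcal K$ with $\sup p_1\le e^\kappa\inf p_1$, and let $p_{t+1}\propto p_te^{-\eta f_t}$ with $G$-Lipschitz $f_t$. For every $u\in\mathcal K$,*
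$$\sum_{t=1}^T\Big(-\frac1\eta\ln\mathbb E_{p_t}e^{-\eta f_t}-f_t(u)\Big)\le GD'+\frac{\kappa+n\ln T}{\eta}.$$

*Proof.* The logarithms telescope to $\ln\mathbb E_{p_1}e^{-\eta\sum_tf_t}$. The set $(1-\frac1T)u+\frac1T\mathcal K$ has $p_1$-mass at least $e^{-\kappa}T^{-n}$. On this set, $\sum_tf_t\le\sum_tf_t(u)+GD'$. ∎

**Lemma A.4.** *Suppose that the set $\{P'<(1-\varepsilon)P\}$ has $P$-mass at most $\delta$, and that the law of $X$ is within total variation distance $\Delta$ of $P$. Then the law of $\mathrm{Lazy}(X,P,P',\varepsilon)$ is within $\Delta+\delta$ of $P'$.*

*Proof.* Put $\Lambda=P'-(1-\varepsilon)P$ and $\delta'=\int(-\Lambda)_+\le\delta$. Since $\int\Lambda=\varepsilon$, the density used on heads is $\nu=\Lambda_+/(\varepsilon+\delta')$. If $X\sim P$, the output density differs from $P'$ by
$$(1-\varepsilon)P+\varepsilon\nu-P'=(-\Lambda)_+-\delta'\nu,$$
which has $L^1$ norm at most $2\delta'$. A Markov kernel does not increase total variation, so replacing $P$ by the law of $X$ adds at most $\Delta$. ∎

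**Lemma A.5.** *Consider the class defining $V^{\rm sc}$ or $V^{\rm ec}$, with $T\ge16d$. Set $k=\lceil d/\ln T\rceil$, $d'=\lceil d/k\rceil$ and $T'=\lfloor T/k\rfloor$. Suppose a learner has budget $B$ and expected regret at most $R$ for horizon $T'$ and constant delay $d'$. Then some learner has budget $B$ and expected regret at most $kR+O(d)$ for horizon $T$ and constant delay $d$. Moreover,*
$$k\ln T\le d+\ln T,\qquad kd'\le2d,\qquad d'\le\lceil\ln T\rceil,\qquad16\le T'\le\frac{T\ln T}{d}.$$

*Proof.* The displayed inequalities follow from the definitions and $k\le d$.

Form $T'$ consecutive groups of $k$ rounds, and choose an independent uniform representative in each. Run the given learner on the representatives' losses, playing its $g$-th decision throughout group $g$. The feedback of representative $g$ arrives by the end of round $(g+d')k$. We can therefore simulate delay $d'$, and pass on requests at the ends of groups.

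The $g$-th decision is independent of the $g$-th representative. Hence the expected regret over the groups is $k$ times that on the representatives. Conditioning on all representatives bounds the latter by $R$. The remaining rounds cost at most $kGD=O(d)$. ∎

### A.2 Results for the lower bounds

In each lower bound we draw the instance and the comparator at random before the game. A bound on the average regret then holds for some fixed instance and comparator. All minimax values are nonnegative, so we may assume that the claimed bound is positive. A *sign* is a random variable with values in $\{-1,1\}$.

A *block* consists of $\ell$ consecutive rounds, where $\ell\in\{1,d+1\}$. No feedback from a block is scheduled to arrive before the last decision in that block. When $\ell=1$, none can be requested before that decision either.

**Lemma A.6.** *Let $\omega$ and $y$ be signs with $\mathbb E[y\mid\mathcal G,\omega]=c+\rho\omega$, where $c$ is $\mathcal G$-measurable and $\rho\in[0,1]$. Put $M=\mathbb E[\omega\mid\mathcal G]$ and $M'=\mathbb E[\omega\mid\mathcal G,y]$. Then $\mathbb E[(M'-M)^2\mid\mathcal G]$ is at most $\rho^2$ if $c=0$, and at most $\frac43\rho^2$ if $|c|+\rho\le\frac12$.*

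*Proof.* Condition on $\mathcal G$. If $y$ is constant, then $M'=M$. Otherwise $M'$ is affine in $y$, so its variance is
$$\frac{\mathrm{Cov}(\omega,y)^2}{\mathrm{Var}(y)}=\frac{\rho^2(1-M^2)^2}{1-(c+\rho M)^2}.$$
The denominator is at least $1-M^2$ in the first case and at least $\frac34$ in the second. ∎

**A multiscale instance.** Fix $n'\in[n]$ and $q,r\in(0,1]$. Set
$$J=\Big\lfloor\log_{16}\frac{qr^2T}{n'\ell}\Big\rfloor,\qquad\rho_j=r4^{-j},\qquad K_j=\Big\lceil\frac{n'}{4q\rho_j^2}\Big\rceil,\tag{2}$$
and suppose $J\ge1$. Epoch $j\in[J]$ consists of $K_j$ blocks. Since $K_j\le n'/(2q\rho_j^2)$, the epochs occupy at most $\ell n'16^J/(qr^2)\le T$ rounds.

Draw independent uniform vectors $\omega_1,\dots,\omega_J\in\{-1,1\}^{n'}$. Let $c_j=\sum_{s\le j}\rho_s\omega_s$, so that $\|c_j\|_\infty\le r/3$. Given these vectors, each block of epoch $j$ independently receives a pair $(I,\xi)$. The index $I$ is uniform on $[n']$. Given $I$, the variable $\xi$ equals $\pm1$ with probability $q(1\pm c_j(I))/2$, and equals $0$ otherwise. All rounds of the block have the same loss, which will be a function of $(I,\xi)$.

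For a block of epoch $j$, let $\mathcal G$ be generated by the learner's random seed, the vectors $\omega_1,\dots,\omega_{j-1}$, and the pairs of all earlier blocks. Let $\mathcal E$ be the event that the learner requests a round of this block before its last decision in the block. Until such a request is answered, the learner's behavior in the block is determined by $\mathcal G$. Hence $\mathcal E\in\mathcal G$, and
$$x_t'=x_t\mathbf 1_{\mathcal E^c}\ \text{ is $\mathcal G$-measurable for each $t$ in the block},\qquad\sum_{\rm blocks}\mathbb P(\mathcal E)\le B.\tag{3}$$
If $\ell=1$, then $\mathcal E$ is empty. Given $\omega_1,\dots,\omega_J$, the pair of the block is independent of $\mathcal G$.

**Lemma A.7.** *For a block of epoch $j$ and every $\mathcal G$-measurable $\hat c\in\mathbb R^{n'}$,*
$$\mathbb E\|\hat c-c_j\|^2-\mathbb E\|c_J-c_j\|^2\ge\tfrac12n'\rho_j^2.$$

*Proof.* Let $M_i=\mathbb E[\omega_j(i)\mid\mathcal G]$. Condition on the seed, on $\omega_1,\dots,\omega_{j-1}$, on the earlier epochs, and on the values $(I,|\xi|)$ of the earlier blocks of epoch $j$. These are jointly independent of $\omega_j$, and given them, different coordinates are independent.

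The remaining information about $\omega_j(i)$ consists of conditionally independent signs with mean $c_{j-1}(i)+\rho_j\omega_j(i)$. Their expected number is at most $q(K_j-1)/n'\le1/(4\rho_j^2)$. Lemma A.6 and the orthogonality of martingale increments give $\mathbb EM_i^2\le\frac13$. Therefore
$$\mathbb E\|\hat c-c_j\|^2\ge\rho_j^2\sum_i(1-\mathbb EM_i^2)\ge\tfrac23n'\rho_j^2 .$$
Finally, $\mathbb E\|c_J-c_j\|^2=n'\sum_{s>j}\rho_s^2\le n'\rho_j^2/15$. ∎

## B Omitted details from Section 3

**Proof of Theorem 3.1.** Strong convexity gives $\lambda\|x-y\|^2\le\langle\nabla f_1(x)-\nabla f_1(y),x-y\rangle$, so $D\le2G/\lambda$. Let $T_0$ be the largest $t\le T$ with $\sum_{s<t}\varepsilon_s|m_{s+1}|\le B$. It is deterministic, and $x_2,\dots,x_{T_0}$ are the decisions produced by lazy steps. Step $s$ makes at most $\varepsilon_s|m_{s+1}|$ requests in expectation, so the budget is respected.

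*The cheating term.* The potential of $p_t$ is $\eta\lambda t$-strongly convex. Put $W_t=\eta(f_t-\mathbb E_{p_t}f_t)$. Lemma A.1 and the choice of $\eta$ give
$$\mathbb E_{p_t}e^{sW_t}\le e^{s^2n/(2t)}.\tag{4}$$
Taking $s=-1$ yields $\mathbb E_{p_t}f_t\le-\frac1\eta\ln\mathbb E_{p_t}e^{-\eta f_t}+\frac{G^2}{2\lambda t}$. By Lemma A.3 with $\kappa=\eta\lambda D^2/2$,
$$\mathrm{Reg}^\star_T(u)\le GD+\frac{\lambda D^2}2+\frac{G^2}\lambda\ln T+\frac{G^2}{2\lambda}(1+\ln T)\le\frac{G^2}\lambda\Big(\frac92+\frac32\ln T\Big).$$

*The drift up to $T_0$.* We claim that Lemma A.4 applies to each step with $\delta=T^{-2}$. This is immediate if $\varepsilon_t=1$. Otherwise $n/t<1$. By (4) and Chernoff's bound, $W_t\le2\sqrt{n\ln T/t}$ outside a set of $p_t$-mass $T^{-2}$. Wherever this inequality holds,
$$\ln\frac{p_{t+1}}{p_t}=-W_t-\ln\mathbb E_{p_t}e^{-W_t}\ge-2\sqrt{\frac{n\ln T}t}-\frac n{2t}\ge-\varepsilon_t .$$
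The claim follows from $e^{-\varepsilon_t}\ge1-\varepsilon_t$. By induction, the law of $x_t$ is within $1/T$ of $p_t$ for all $t\le T_0$. These rounds contribute at most $GD\le2G^2/\lambda$ to the drift.

*The drift after $T_0$.* For $s\in[0,1]$, let $\pi^{(s)}\propto\pi_{o_t}\exp(-s\eta\sum_{\tau\in m_t}f_\tau)$. This path joins $\pi_{o_t}$ to $p_t$, and its potentials are $\eta\lambda(t-|m_t|)$-strongly convex. By Cauchy–Schwarz and Lemma A.1,
$$\Big|\frac{\rm d}{{\rm d}s}\mathbb E_{\pi^{(s)}}f_t\Big|=\eta\Big|\mathrm{Cov}_{\pi^{(s)}}\Big(f_t,\sum_{\tau\in m_t}f_\tau\Big)\Big|\le\frac{G^2|m_t|}{\lambda(t-|m_t|)}.$$
Use this bound when $|m_t|\le t/2$, and the bound $GD$ otherwise. In either case, round $t$ contributes at most $4G^2|m_t|/(\lambda t)$. The sum over $t>T_0$ is at most $\frac{4G^2}\lambda\sigma_{\max}\ln(T/T_0)$.

If $T_0<T$, then $B<\sigma_{\max}\sum_{s\le T_0}\varepsilon_s\le\sigma_{\max}\min\{T_0,6\sqrt{nT_0\ln T}\}$. It follows that
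$$T_0\ge\frac{B^2}{36\sigma_{\max}^2\min\{n,B\}\ln T}.$$
Substituting the three bounds into (1) completes the proof. ∎

**Proof of Theorem 3.2.** Use the multiscale instance with $q=1$, and pad vectors in $\mathbb R^{n'}$ with zeros. Put $s_0=r/(3n')$. Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(s)=\min\{1,(s/s_0-1)_+\}$ for $s\ge0$. It is convex, differentiable and nonnegative. It vanishes on $[-s_0,s_0]$ and satisfies $\phi(s)\ge|s|-\frac32s_0$.

The loss of a block is
$$f(x)=g(x)+\phi(x(I)),\qquad g(x)=\tfrac12\|x\|^2-\xi\,x(I).$$
It is $1$-strongly convex, and its gradient has norm at most $3$ on the unit ball. The comparator is $u=c_J/n'$. Rounds after the last epoch use $\frac12\|x-u\|^2$ and contribute nonnegative regret.

Since $\|u\|_\infty\le s_0$, we have $f(u)=g(u)$. Also $f\ge g$, $f\ge-r/(2n')$ and $g(0)=0$. Hence
$$f(x_t)-f(u)\ge g(x_t')-g(u)-\frac r{2n'}\mathbf 1_{\mathcal E}.$$
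In epoch $j$, averaging $g(x)$ over $(I,\xi)$ gives $\frac12\|x-c_j/n'\|^2$ plus a term that does not depend on $x$. Apply Lemma A.7 to the first $n'$ coordinates of $n'x_t'$. This yields
$$\mathbb E[f(x_t)-f(u)]\ge\frac{\rho_j^2}{4n'}-\frac r{2n'}\mathbb P(\mathcal E).$$
Summing over rounds and using (2) and (3),
$$\mathbb E\,\mathrm{Reg}_T(u)\ge\ell\Big(\frac J{16}-\frac{rB}{2n'}\Big).$$

Choose $\ell=d+1$, $n'=\min\{n,B\}$ and $r=n'/(16B)$. The right side is then at least $\ell J/32$, which is the second claim. For the first claim, choose $\ell=n'=r=1$. The events $\mathcal E$ are then empty, so the subtracted term is absent. ∎

**Proof of Corollary 3.3.** Write $\Phi=\ln_+\frac{\min\{n,B\}T}{dB^2}$. Theorem 3.2 gives $V^{\rm sc}\ge c\ln T$ and $V^{\rm sc}\ge cd\Phi-Cd$. Averaging the two proves the lower bound.

For the upper bound, apply Theorem 3.1 with horizon $T'$ and delay $d'$, and then apply Lemma A.5. Since $d'^2T'\ln T'=O(T\ln^4T/d)$, the regret is
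$$O\big(d+k\ln T+kd'(\Phi+\ln\ln T)\big)=O(\ln T+d\Phi+d\ln\ln T).\qquad∎$$

## C Omitted details from Section 4

**Proof of Theorem 4.1.** The expected number of requests is at most $\varepsilon\sum_t|m_{t+1}|=\varepsilon d_{\rm tot}$. The cells cover $\mathcal X$, and a volume comparison gives $|\mathcal N|\le(1+2\alpha GD/\varepsilon)^n$. Fix $a$ with $u\in\mathcal X_a$.

*Regret of the cell.* On $\mathcal X_a$, the function $\alpha f_t$ varies by at most $2\varepsilon\le1$. Hence $p_{t+1}^a\ge e^{-\varepsilon/2}p_t^a$, and so $P_{t+1}^a\ge(1-\varepsilon)P_t^a$. By Lemma A.4, the pair $X_t^a$ has law exactly $P_t^a$.

Let $\bar f=\mathbb E_{p_t^a}f_t$, and let $W$ and $W'$ be the values of $\alpha(f_t-\bar f)$ at the two points of the pair. They are independent and centered, with a common variance $v$. They satisfy $|W|\le1$ and $|W-W'|\le1$. Exp-concavity gives
$$\alpha\big(f_t(x_t^a)-\bar f\big)\le-\ln\frac{e^{-W}+e^{-W'}}2=\frac{W+W'}2-\ln\cosh\frac{W-W'}2 .$$
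Since $\ln\cosh s\ge s^2/3$ for $|s|\le\frac12$, the expectation of the right side is at most $-v/6$. Since $e^s\le1+s+\frac23s^2$ for $|s|\le\frac14$, we also have $4\ln\mathbb Ee^{-W/4}\le v/6$. Together these imply
$$\mathbb Ef_t(x_t^a)\le-\frac4\alpha\ln\mathbb E_{p_t^a}e^{-\alpha f_t/4}.$$
Lemma A.3 with $\eta=\alpha/4$, $\kappa=0$ and $GD'\le1/\alpha$ gives
$$\sum_t\big(\mathbb Ef_t(x_t^a)-f_t(u)\big)\le\frac{1+4n\ln T}\alpha.$$

*Regret against the cell.* At most $\sigma_{\max}+1$ colors are used. All earlier rounds with the color of $t$ lie in $o_t$, so the weights can be computed. By exp-concavity,
$$e^{-\alpha f_t(x_t)}\ge\sum_{a'}w_t^{a'}e^{-\alpha f_t(x_t^{a'})}.$$
Multiply these inequalities over the rounds of one color. The right sides telescope to at least $|\mathcal N|^{-1}\exp(-\alpha\sum_tf_t(x_t^a))$, where the sum is over that color. Thus, on every sample path,
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^a)\big)\le\frac{\sigma_{\max}+1}\alpha\ln|\mathcal N|.$$
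Adding the two bounds completes the proof. ∎

**Proof of Theorem 4.2.** Use the multiscale instance with $n'=n$ and $r=n^{-1/2}$. The loss of a block is
$$f(x)=\tfrac12\xi^2\,(x(I)-\xi)^2,$$
and the rounds after the last epoch have zero loss. On the unit ball, $|x(I)-\xi|\le2$. Hence $f$ is $\frac14$-exp-concave and its gradient has norm at most $2$. The comparator $u=c_J$ has norm at most $1/3$.

Since $f\ge0$ and $f(0)=\xi^2/2$, we have $f(x_t)\ge f(x_t')-\frac12\xi^2\mathbf 1_{\mathcal E}$. The variable $\xi^2$ has mean $q$ and is independent of $\mathcal G$. In epoch $j$, averaging $f(x)$ over $(I,\xi)$ gives $\frac q{2n}\|x-c_j\|^2$ plus a term that does not depend on $x$. By Lemma A.7,
$$\mathbb E[f(x_t)-f(u)]\ge\frac{q\rho_j^2}4-\frac q2\mathbb P(\mathcal E).$$
Summing over rounds and using (2) and (3),
$$\mathbb E\,\mathrm{Reg}_T(u)\ge\ell\Big(\frac{nJ}{16}-\frac{qB}2\Big).$$

Choose $\ell=d+1$ and $q=\min\{1,n/(16B)\}$. The right side is then at least $\ell nJ/32$, which is the second claim. For the first claim, choose $\ell=q=1$, so that the subtracted term is absent. ∎

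**Proof of Corollary 4.3.** Write $\Phi=\ln_+\frac T{dB}$. Since $\max\{n,16B\}\le16nB$, Theorem 4.2 gives $V^{\rm ec}\ge cdn\Phi-Cdn\ln(2n)$. It also gives $V^{\rm ec}\ge cn\ln T-Cn\ln(2n)$. Averaging the two proves the lower bound.

For the upper bound, apply Theorem 4.1 with horizon $T'$, delay $d'$ and $\varepsilon=\min\{\frac12,\frac B{d'T'}\}$, and then apply Lemma A.5. Since $d'T'=O(T\ln^2T/d)$, the regret is $O(n\ln T+dn\Phi+dn\ln\ln T)$. ∎

## D Omitted details from Section 5

**Proof of Theorem 5.1.** The intervals $\mathcal I_t$ are deterministic and disjoint. By Lemma A.2 they lie in $[0,B)$. Hence at most $B$ rounds have $Q_t\ge1$, and $\mathbb EQ_t=bh_t$. Rounds with $h_\tau=0$ have $z_\tau=0$ and can be omitted from all sums. It follows that $\mathbb Ex_t=x_t^\star$. Since the loss is quadratic,
$$\mathbb E\,\mathrm{Reg}_T(u)=\underbrace{\sum_t\big(f_t(x_t^\star)-f_t(u)\big)}_{\mathrm{Reg}_T^\star(u)}+\underbrace{\frac12\sum_t\mathrm{Var}\langle z_t,x_t\rangle}_{\mathtt{Drift}_T}.$$
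Lemma A.2 bounds the first term.

For the second, let $\varphi_t$ equal $y_\tau z_t^\top A_t^{-1}z_\tau/(bh_\tau)$ on $\mathcal I_\tau$ for each $\tau\in m_t$, and zero elsewhere. The random part of $\langle z_t,x_t\rangle$ is $\sum_i\varphi_t(U_i)$. By independence,
$$\mathrm{Var}\langle z_t,x_t\rangle\le\int_0^B\varphi_t^2=\sum_{\tau\in m_t}\frac{y_\tau^2\,(z_t^\top A_t^{-1}z_\tau)^2}{bh_\tau}.$$
Cauchy–Schwarz and $A_t\succeq A_\tau$ give $(z_t^\top A_t^{-1}z_\tau)^2\le h_th_\tau$. Therefore
$$\mathtt{Drift}_T\le\frac{Y^2L}{2B}\sum_t|m_t|\,h_t .$$
The last sum is at most $\sigma_{\max}L$. It is also at most $Z^2d_{\rm tot}/\gamma$, because $h_t\le Z^2/\gamma$. ∎

**Proof of Theorem 5.2.** Let $\ell=d+1$ and $\theta\in(0,1]$. For each $i\in[n]$, use $K$ blocks with feature $e_i$. The remaining rounds have zero features and labels. Generate the labels as follows:

1. Draw $v$ uniformly from $[-1,1]^n$.
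2. Given $v$, each block of coordinate $i$ receives an independent sign $\xi$ with mean $v(i)$.
3. Given $v$ and all these signs, the labels are independent signs, with mean $\theta\xi$ in a block whose sign is $\xi$.

The comparator is $u=\theta v$, which satisfies $\|u\|^2\le n$.

Fix the $k$-th block of coordinate $i$. Let $\mathcal G_0$ be generated by the learner's seed and the signs and labels of all earlier blocks. Let $N\le d$ be the number of distinct labels of this block requested before its last decision. Let $\mathcal G_j$ add to $\mathcal G_0$ the first $\min\{j,N\}$ of these labels, and put $M_j=\mathbb E[\xi\mid\mathcal G_j]$.

*The value of the requests.* The event $\{N>j\}$ and the index of the next requested label are $\mathcal G_j$-measurable. Given $\mathcal G_j$ and $\xi$, that label has mean $\theta\xi$. Lemma A.6 with $c=0$ therefore gives
$$\mathbb E(M_d-M_0)^2=\sum_{j<d}\mathbb E(M_{j+1}-M_j)^2\le\theta^2\,\mathbb EN.\tag{5}$$

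*The error at the start of the block.* Let $S$ be the sum of the $k-1$ earlier block signs of coordinate $i$. Laplace's rule gives $M_0=\mathbb E[v(i)\mid\mathcal G_0]=S/(k+1)$. Moreover, $\mathbb ES^2=(k-1)+\frac13(k-1)(k-2)=\frac13(k^2-1)$. Hence
$$\mathbb E(M_0-v(i))^2=\frac13-\mathbb EM_0^2=\frac2{3(k+1)}.\tag{6}$$

*The regret of one round.* For $t$ in the block, the prediction $x_t(i)$ is $\mathcal G_d$-measurable. It is also a function of the seed and the labels before $t$. The noise $y_t-\theta\xi$ is centered given these variables, $\xi$ and $v$. Thus
$$\begin{aligned}
2\,\mathbb E[f_t(x_t)-f_t(u)]&=\mathbb E(x_t(i)-\theta\xi)^2-\theta^2\,\mathbb E(v(i)-\xi)^2\\
&\ge\theta^2\big(\mathbb E(M_d-\xi)^2-\mathbb E(v(i)-\xi)^2\big)\\
&=\theta^2\big(\mathbb E(M_0-v(i))^2-\mathbb E(M_d-M_0)^2\big).
\end{aligned}$$
The last step uses the two orthogonal decompositions of $\xi-M_0$, one through $M_d$ and one through $v(i)=\mathbb E[\xi\mid\mathcal G_0,v]$.

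Insert (5) and (6), and sum over all rounds. We have $\sum_{\rm blocks}\mathbb EN\le B$ and $\sum_{k\le K}\frac1{k+1}\ge\ln(1+\frac K2)$. Therefore
$$\mathbb E\,\mathrm{Reg}_T(u)\ge\frac{\ell\,\theta^2}2\big(H-\theta^2B\big).$$
The choice $\theta^2=\min\{1,H/(2B)\}$ proves the second claim. For the first claim, repeat the construction with $\ell=\theta=1$ and $\lfloor T/n\rfloor$ blocks per coordinate. Then $N=0$ in every block. ∎

**Proof of Corollary 5.3.** If $T\ge n(d+1)^2$, then $K\ge\frac12\sqrt{T/n}$. Hence $H=\Theta(L)$, and Theorem 5.2 gives the lower bound.

For the upper bound, take $\gamma=1$ and note that $\|u\|^2\le n=O(L)$. If $B\ge L$, apply Theorem 5.1. If $B<L$, make no requests and run a separate VAW forecaster on each residue class of rounds modulo $d+1$, following Weinberger and Ordentlich (2002). Each copy receives its labels in time, so Lemma A.2 bounds the total regret by $O(dL)$. ∎
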